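# How Many Objectives Make a Typical Instance Easier? A Phase Diagram for Pareto Set Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto set identification asks for all nondominated arms of a multi-objective bandit at a prescribed confidence. Xue, Cheng, Wan and Qiu recently gave two-arm instances on which this task needs fewer samples than best-arm identification for any single objective. We determine when this happens on a typical instance with $K$ arms, $M$ objectives and independent Gaussian means. Every single objective has characteristic time about $K/\log K$, whereas the Pareto problem passes through three phases as $c=M/\log K$ grows. (i) For $0.186\ldots<c<2.164\ldots$, it is polynomially harder, its rescaled characteristic time has a Lévy limit law, and vector feedback is asymptotically no better than coordinate feedback. (ii) On both sides of this window, the characteristic time is $K/\log K$ times a constant that we identify, and vector feedback saves a factor of order $M$. (iii) The Pareto problem overtakes the easiest single objective at a sharp threshold $M=c_*\log K$, where $c_*\in(7.6,8.2)$ is defined by an information-constrained transport problem.

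## 1 Introduction

In fixed-confidence identification, a learner samples arms until it can name the optimal ones with error probability at most $\delta$. As $\delta\downarrow0$, the optimal expected number of samples is asymptotic to $T\log(1/\delta)$, where $T$ is the characteristic time of the instance (Garivier and Kaufmann, 2016). With several objectives, $T$ depends on the preference order and on how many objectives one sample reveals.

Xue et al. (2026) used characteristic times to exhibit three benefits of multiple objectives. A large Pareto set can be cheaper to identify than a single winner, vector feedback can save a factor $M$, and the multi-objective task can be cheaper than every single-objective task. Their examples have two arms and designed gaps, and most model pairs in their language-model data show no Pareto acceleration. With many arms, a new objective has two opposite effects. It makes incomparable pairs more robustly incomparable, but it can also bring more arms to the edge of the Pareto set. This leads to our question: *How many objectives does a typical instance need before identification becomes easier, and what happens before that point?*

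Two bodies of work come close. The bandit literature computes and attains the characteristic time of a given instance, but does not describe its typical value. The literature on random maxima counts Pareto points in growing dimension. Those counts depend only on ranks, whereas the characteristic time depends on distances and on an optimal allocation of samples.

We take independent standard normal means and let $K\to\infty$ with $M/\log K\to c$. We obtain the following results.

- We locate a hard window $c_-<c<c_+$ in which near ties determine the characteristic time. We find its limit law and show that vector feedback has no first-order value there. The difficulty peaks at $K^{2+o(1)}$ when $M\sim\log K$.
- Outside the closed window, we determine the characteristic time with its leading constant and show that vector feedback saves a factor $\Theta(M)$.
- We prove a sharp threshold $c_*$ for Pareto acceleration. In contrast, linear scalarization typically gains nothing, and a known common ranking typically gains the full factor $M$.

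## 2 Related Work

The results connect Pareto identification with the geometry of random maxima.

**Pareto identification.** Auer et al. (2016) and Kone et al. (2023) gave gap-dependent guarantees. Crépon et al. (2024) and Kone et al. (2025) gave asymptotically optimal algorithms. We use the observation of Crépon et al. that an alternative must either make two Pareto arms comparable or free a dominated arm, together with their formula for the cost of the first move. The closest work is Xue et al. (2026), from which we take the single-objective benchmark, the gain and the feedback comparison. Their explicit gains are for $K=2$. For scalar bandits with a prior on the means, Jang et al. (2024) showed that near ties make the prior-averaged cost of frequentist algorithms infinite. We therefore study limits in probability and in distribution. We know of no earlier limit theorem for the Pareto characteristic time.

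**Random maxima.** Barndorff-Nielsen and Sobel (1966) initiated the study of Pareto points in random samples. A given point changes from dominated to nondominated at $M\sim\log K$ (Hwang, 2004; Jacobovic and Zuk, 2023). The last dominated points disappear at $M\sim(2/\log2)\log K$ (Ilienko and Jin, 2026), and Bhattacharjee et al. (2026) describe Gaussian and stable fluctuations of their number below that point. Our three critical values differ from both thresholds. Our proofs also borrow the factorial-moment approach to rare pairs, in the spirit of Silverman and Brown (1978), and the soft-covering argument of Wyner (1975).

## 3 Preliminaries

**Notation.** Logarithms are natural, $L=\log K$, and $x_+=\max\{x,0\}$. Positive parts and vector inequalities are coordinatewise. The standard normal density and distribution function are $\phi$ and $\Phi$. "With high probability" (whp) means with probability tending to one as $K\to\infty$. Put
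$$
\psi(x)=-\log(1-\Phi(x)),\qquad S(x)=\sum_{m=1}^M\psi(x_m),\qquad t(x)=Ke^{-S(x)} .
$$
The orthant $x+\mathbb R_+^M$ has standard Gaussian measure $e^{-S(x)}$.

**Characteristic times.** Arm $i$ has mean $\mu_i\in\mathbb R^M$ and noise $\mathcal N(0,I_M)$. A sample reveals the whole reward under vector feedback and one chosen entry under coordinate feedback. The model $\Theta$ consists of the $K\times M$ matrices with no ties within a column. For $n\in\mathbb R_+^{K\times M}$, the *cost* of $\nu\in\Theta$ is
$$
C_n(\nu)=\tfrac12\sum_{i,m}n_{im}(\mu_{im}-\nu_{im})^2 .
$$
Call $n$ *sufficient* if every $\nu$ whose set of optimal arms differs from that of $\mu$ has cost at least one. The coordinate-feedback characteristic time is the infimum of $\sum_{i,m}n_{im}$ over sufficient $n$. The vector-feedback time is the infimum of $\sum_in_i$ over sufficient allocations of the form $n_{im}=n_i$. By homogeneity, these agree with the usual max–min definitions.

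For Pareto preferences we write $T_{\rm P}^{\rm co}$ and $T_{\rm P}$. Xue et al. (2026, Theorems 1–2 and Proposition 2) show that $T_{\rm P}$ is the optimal limit of $\mathbb E[\tau_\delta]/\log(1/\delta)$ over $\delta$-correct algorithms with stopping time $\tau_\delta$, and that
$$
T_{\rm P}\le T_{\rm P}^{\rm co}\le MT_{\rm P}.
$$
The vector-feedback times for the lexicographic order and for a deterministic linear scalarization $v$ (with scalarized ties excluded) are $T_{\rm lex}$ and $T_v$. The smallest of the $M$ single-objective times is $T_{\rm best}$, and $\mathsf{Gain}_{\rm P}=T_{\rm best}/T_{\rm P}$.

**Random instances.** The entries $\mu_{im}$ are independent $\mathcal N(0,1)$ variables. Any other common variance rescales all characteristic times by the same factor. The prior only selects the instance, and the learner must remain correct on all of $\Theta$. Except in Theorem 3, we assume $M/L\to c\in(0,\infty)$.

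## 4 The Single-Objective Benchmark

We first evaluate the tasks that have a single winner. In the common-ranking model, $\Theta$ is restricted to matrices whose columns all order the arms in the same way, and the prior is conditioned on this event. Let $T_{\rm cmp}$ be its vector-feedback characteristic time.

**Proposition 1 (Tasks with a single winner).** *Each of $T_{\rm best}$, $T_{\rm lex}$ and $T_v$ equals $(1+o_{\mathbb P}(1))K/L$. In the common-ranking model, $T_{\rm best}/T_{\rm cmp}=(1+o_{\mathbb P}(1))M$.*

Almost every arm trails the winner of an objective by about $\sqrt{2L}$, and so needs weight about $1/L$. Proposition 1 settles two of the three acceleration mechanisms of Xue et al. The rest of the paper treats the third.

## 5 The Phases of Pareto Identification

In this section, we describe $T_{\rm P}$ as a function of $c$. Define the concave function
$$
\theta(c)=\begin{cases}c(1-\log c),&c\le2,\\ 2-c\log2,&c\ge2,\end{cases}
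$$
whose maximum is $\theta(1)=1$. The equation $\theta(c)=1/2$ has roots $c_-\approx0.187$ and $c_+=3/(2\log 2)\approx2.164$. The table summarizes the results, with $\gamma$ and $c_*$ defined below.

| Range of $c$ | $T_{\rm P}$ | $\mathsf{Gain}_{\rm P}$ | $T^{\rm co}_{\rm P}/T_{\rm P}$ |
|---|---|---|---|
| $(0,c_-)$ | $\sim K/(\gamma(c)L)$ | $\to\gamma(c)<1$ | $\Theta(M)$ |
| $(c_-,c_+)$ | $K^{2\theta(c)+o(1)}$ | $\to0$ | $\to1$ |
| $(c_+,c_*)$ | $\sim K/(\gamma(c)L)$ | $\to\gamma(c)<1$ | $\Theta(M)$ |
| $(c_*,\infty)$ | $\sim K/(\gamma(c)L)$ | $\to\gamma(c)>1$ | $\Theta(M)$ |

### 5.1 Vector Feedback Does Not Help in the Hard Window

For $X\sim\mathcal N(0,I_M)$, define the deterministic scale
$$
\rho=2MK\,\mathbb E\big[\psi'(X_1)\,t(X)e^{-t(X)}\big].
$$

**Theorem 1 (Lévy limit in the hard window).** *If $c_-<c<c_+$, then $\rho=K^{\theta(c)+o(1)}$ and*
$$
\frac{T_{\rm P}}{\rho^2}\ \xrightarrow{\ d\ }\ \frac{4\pi}{Z^2},\qquad
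\frac{T_{\rm P}^{\rm co}}{T_{\rm P}}\ \xrightarrow{\ \mathbb P\ }\ 1,
$$
*where $Z$ is standard normal.*

Some comparisons between two arms on one objective decide whether an arm is Pareto optimal. Near zero, the gaps of these comparisons approximately form a Poisson process of rate $\rho$, and a gap $g$ requires weight $8/g^2$. In the window, the smallest few gaps cost more than all remaining arms together. Each involves one objective, so observing the others is of no use. Thus the Pareto order, which attains the largest possible feedback gain in the example of Xue et al., typically attains the smallest one here.

### 5.2 Transport Problems Govern the Easy Phases

For $c<1$, define
$$
\gamma(c)=\frac c2\min\Big\{\mathbb E(\xi-\zeta)^2:\ \xi\sim\mathcal N(0,1),\ \mathbb E\psi(\zeta)\ge1/c\Big\},
$$
where the minimum is over joint laws of real variables $(\xi,\zeta)$. For a law $Q$ on $\mathbb R^2$, let $\mathrm{KL}(Q)$ be its relative entropy with respect to $\mathcal N(0,I_2)$. For $c>1$ and $k\in\{1,2\}$, define
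$$
s_k(c)=\min\Big\{\mathbb E_Q(\xi-\zeta)_+^2:\ \mathrm{KL}(Q)\le1/c,\ \text{the first $k$ marginals of $Q$ are }\mathcal N(0,1)\Big\},
$$
$$
\gamma(c)=c\,\min\{s_1(c)/2,\ s_2(c)/4\}.
$$
The quantity $s_2$ is an information-constrained transport cost of the kind studied by Cuturi (2013).

**Theorem 2 (Leading constant outside the window).** *For every $c\ne1$, we have $0<\gamma(c)<\infty$ and $T_{\rm P}\ge(1-o_{\mathbb P}(1))K/(\gamma(c)L)$. If $c\notin[c_-,c_+]$, then*
$$
T_{\rm P}=(1+o_{\mathbb P}(1))\frac{K}{\gamma(c)L},\qquad
\mathsf{Gain}_{\rm P}\xrightarrow{\ \mathbb P\ }\gamma(c),
$$
*and $T^{\rm co}_{\rm P}/T_{\rm P}\ge b(c)M$ whp for a constant $b(c)>0$. Moreover, $\gamma<1$ on $(0,1)$, $\gamma$ is strictly increasing on $(1,\infty)$, and $\gamma(c)\sim c/4$ as $c\to\infty$.*

For small $c$, almost every arm is dominated, and $\gamma$ measures its distance to the nondominated region. For large $c$, almost every arm must be shown to be incomparable with the others. The term $s_1$ accounts for its closest rival, which may be an unusual arm that can be oversampled at negligible total cost. The term $s_2$ accounts for its closest ordinary rival, which cannot.

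Theorems 1 and 2, together with Lemmas 2 and 3 at the two endpoints, give
$$
T_{\rm P}=K^{\max\{1,\,2\theta(c)\}+o_{\mathbb P}(1)}\qquad\text{for every }c>0 .
$$

### 5.3 Acceleration Has a Sharp Threshold

Writing $I$ for mutual information, define
$$
\frac1{c_*}=\min_{\xi,\zeta\sim\mathcal N(0,1)}\ \max\Big\{I(\xi;\zeta),\ \tfrac14\,\mathbb E(\xi-\zeta)_+^2\Big\},
$$
where the minimum is over all couplings.

**Theorem 3 (Threshold for acceleration).** *We have $7.6<c_*<8.2$. Let $M=M(K)$ be any sequence.*

1. *If $\liminf M/L>c_*$, then $\mathsf{Gain}_{\rm P}>1$ whp.*
2. *If $\limsup M/L<c_*$, then $\mathsf{Gain}_{\rm P}\le1+o_{\mathbb P}(1)$. If also $\liminf M/L>0$, then $\mathsf{Gain}_{\rm P}<1$ whp.*

*The same statements hold for $T_{\rm lex}/T_{\rm P}$.*

Above the threshold, the Pareto set is cheaper to certify than the winner of any one objective. However, the expected number of comparable pairs is $K(K-1)2^{-M}$, which already vanishes for $c>2/\log2\approx2.885$. With independent objectives, Pareto acceleration therefore begins only well after the Pareto set has come to contain every arm.

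## 6 Conclusion and Future Work

On typical instances, adding objectives first makes Pareto identification polynomially harder and later makes it easier than any scalar task. Vector feedback is worth a factor of order $M$ on both sides of the hard window and nothing, to first order, inside it.

We have not determined the leading constants at $c=c_\pm$, nor the constant in the $\Theta(M)$ feedback gain. Our upper bounds describe sample complexity when $\delta\downarrow0$ before $K\to\infty$, and the joint limit remains open. Correlated means, which are common in model evaluation, are a natural next case.

# Appendix

## A Auxiliary Results

We use the following standard properties of the normal hazard rate:
$$
x_+<\psi'(x)\le x_++1,\qquad 0<\psi''(x)<1,\qquad \psi(x)\ge x_+^2/2,\qquad \phi=\psi'e^{-\psi}.
$$
If $\xi$ is standard normal, then $\psi(\xi)\sim\mathrm{Exp}(1)$. Exponential laws are parametrized by their rate. Put
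$$
w=\psi'\circ\psi^{-1},\qquad \beta=\min\{c,2\},\qquad h=L^{-2},\qquad B=[-2\sqrt L,2\sqrt L]^M .
$$
Then $w(u)\le1+\sqrt{2u}$ and $K^\beta\beta^{-M}=K^{\theta(c)+o(1)}$. Whp every $\mu_i$ lies in $B$. Let $P$ be the Pareto set of $\mu$, and let $D_{ij}=\|(\mu_i-\mu_j)_+\|_2^2$. We use three elementary facts.

**(F1)** For a vector allocation, minimizing one quadratic per coordinate gives
$$
\inf_{\nu_i\le\nu_j}C_n(\nu)=\frac{n_in_j}{2(n_i+n_j)}D_{ij}.
$$
Hence, if $n$ is sufficient and $i\in P$, then $n_i\ge2/D_{ij}$ and $n_i+n_j\ge8/D_{ij}$. Reversing a single comparison with gap $g$ has the same cost formula with $g^2$ in place of $D_{ij}$. It is approached by moving both entries just past their weighted mean.

**(F2)** Suppose that in $\nu$ no arm of $P$ dominates another arm of $P$, and every arm outside $P$ is dominated. Then $\nu$ has Pareto set $P$. Indeed, its Pareto set is contained in $P$, and every dominated arm has a Pareto dominator.

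**(F3)** Let $z$ be obtained by applying a fixed function to each coordinate of $\mu_i$, with $\mathbb E\psi(z_1)<\infty$. Given $z$, the number of other arms dominating it is $\mathrm{Bin}(K-1,e^{-S(z)})$. By the law of large numbers, this number is whp positive if $c\,\mathbb E\psi(z_1)<1$, and whp zero if $c\,\mathbb E\psi(z_1)>1$. In particular, a given arm is whp dominated if $c<1$ and whp in $P$ if $c>1$.

Define $J(k)=\mathbb E[\psi'(X_1)e^{-S(X)}\exp(-ke^{-S(X)})]$, so that $\rho=2MK^2J(K)$.

**Lemma 1 (The scale of near ties).** *For $M\ge2$, the function $k\mapsto k^2J(k)$ is nondecreasing. For every $c>0$, $\rho=K^{\theta(c)+o(1)}$.*

*Proof.* Substitute $u_m=\psi(x_m)$, and let
$$
F(s)=\int_0^{s_+}w(u)\frac{(s-u)^{M-2}}{(M-2)!}\,du .
$$
Then
$$
k^2J(k)=k^2\int_{\mathbb R} F(s)e^{-2s}\exp(-ke^{-s})\,ds=\int_{\mathbb R} F(s+\log k)e^{-2s}\exp(-e^{-s})\,ds .
$$
Since $F$ is nondecreasing, the first claim follows.

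The inequality $t^2e^{-t}\le t^\beta$ gives, for any measurable set $\mathcal E$,
$$
\int_{\mathcal E} w(u_1)\,t^2e^{-t}\,du\le K^\beta\beta^{-M}\,\mathbb E[w(U_1);\,U\in\mathcal E],\tag{1}
$$
where $t=Ke^{-\sum u_m}$ and $U$ has independent $\mathrm{Exp}(\beta)$ coordinates. For $\mathcal E=\mathbb R_+^M$, the left side is $K^2J(K)$. This proves the upper bound on $\rho$.

For the lower bound, restrict the first integral to $[s_0,s_0+1]$, where $s_0=\max\{L,M/2\}\sim cL/\beta$. There $\exp(-Ke^{-s})\ge1/e$ and $F(s)\ge(\int_0^1w)(s_0-1)^{M-2}/(M-2)!$. Stirling's formula gives the exponent $2-2c/\beta+c-c\log\beta=\theta(c)$. ∎

A *triple* $(i,j,m)$ consists of two distinct arms and an objective. Its *gap* is $g=|\mu_{im}-\mu_{jm}|$. Call it *fragile* if $\mu_i\in B$, $g\le h$, $\mu_j\ge\mu_i-h\mathbf 1$, and no third arm exceeds $\mu_i+h\mathbf 1$ in every coordinate. Let $W$ be the sum of $8/g^2$ over all fragile triples.

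**Lemma 2 (Counting fragile triples).** *Uniformly over intervals $I\subset[0,\infty)$, the expected number of fragile triples with gap in $I$ is at most $(1+o(1))\rho|I|$. For each $a>0$, the gaps above $a/\rho$ contribute at most $(8+o(1))\rho^2/a$ to $W$ in expectation. In particular, $W=O_{\mathbb P}(\rho^2)$.*

*Proof.* Condition on $\mu_i=x\in B$. Since $Mh\sqrt L\to0$, the following estimates are uniform in $x$.

- The gap has density $(2+o(1))\psi'(x_m)e^{-\psi(x_m)}$ on $[0,h]$.
- The other coordinates of $\mu_j$ satisfy their constraints with probability $(1+o(1))\exp(-\sum_{l\ne m}\psi(x_l))$.
- The condition on third arms has probability at most $\exp(-K'e^{-S(x)})$, for a deterministic $K'=(1-o(1))K\le K$.

The expected count is therefore at most $(2+o(1))MK^2J(K')|I|$. Lemma 1 gives $J(K')\le(1+o(1))J(K)$, which proves the first claim. Integrating $8/g^2$ gives the second. The third follows because a fragile gap below $a/\rho$ exists with probability at most $a+o(1)$. ∎

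Define $n^\circ$ by giving every entry weight $4/h^2$ and then, for each fragile triple $(i,j,m)$, adding $4/g^2$ to the entries $(i,m)$ and $(j,m)$.

**Lemma 3 (A safe allocation).** *Suppose all arms lie in $B$. Let $\mathcal S\subseteq[K]$, let $n_{im}\ge n^\circ_{im}$ for all $i\in\mathcal S$ and all $m$, and let $C_n(\nu)<1$.*

1. *In $\nu$, no arm of $P\cap\mathcal S$ dominates another arm of $P\cap\mathcal S$.*
2. *If $i\in\mathcal S\setminus P$ and all its Pareto dominators in $\mu$ belong to $\mathcal S$, then $i$ is dominated in $\nu$.*

*Consequently, $T^{\rm co}_{\rm P}\le4KML^4+W$.*

*Proof.* Consider a triple with both arms in $\mathcal S$ that is fragile or has gap greater than $h$. Both entries have weight at least $4/g^2$, so $\nu$ preserves their order by (F1).

For distinct $i,j\in P\cap\mathcal S$, choose $m$ maximizing $\mu_{im}-\mu_{jm}$. This difference is positive, and if it is at most $h$, then $(i,j,m)$ is fragile. Hence $\nu_{im}>\nu_{jm}$.

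For the second claim, choose $j\in P$ maximizing $\min_m(\mu_{jm}-\mu_{im})$. Then $j$ dominates $i$. If some triple $(i,j,m)$ has gap at most $h$, maximality shows that no Pareto arm, and hence no arm, exceeds $\mu_i+h\mathbf 1$ in every coordinate. That triple is therefore fragile, and so all $M$ comparisons are preserved.

The final bound follows from (F2) with $\mathcal S=[K]$. ∎

## B Proof of Proposition 1

For a single objective, let $\Delta_i$ be the gap between the best arm and a suboptimal arm $i$. In the common-ranking model, let $\Delta_i$ be the Euclidean distance between these arms. In both cases, moving $i$ just above the best arm gives an alternative, and every alternative puts some arm above the best arm. The cost formula in (F1) therefore gives, for each $\eta\in(0,1/2)$,
$$
\sum_i\frac2{\Delta_i^2}\le T\le(1+\eta)\sum_i\frac2{\Delta_i^2}+\frac{2(1+1/\eta)}{\min_i\Delta_i^2}.\tag{2}
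$$
The terms on the right are the weights of a sufficient allocation, the last being that of the best arm.

Gaussian tail bounds show that whp every column maximum lies in $(1\pm\eta)\sqrt{2L}$, and at most $K^{1-\eta^2/2}$ entries of the matrix exceed $\eta\sqrt{2L}$ in absolute value. The top gap of the first column is whp at least $1/L$, since its product with $\sqrt{2L}$ converges in law to $\mathrm{Exp}(1)$. These events depend only on the order statistics of the columns, which are independent of the ranks. They therefore also hold whp under the common-ranking prior.

Thus all but $K^{1-\eta^2/2}$ arms have gap $(1\pm2\eta)\sqrt{2L}$ in every column. Apply the lower bound in (2) to every column and the upper bound to the first column, and let $\eta\downarrow0$. Since $T_{\rm lex}$ is the characteristic time of the first column, this proves the claims for $T_{\rm best}$ and $T_{\rm lex}$. The same estimates give $T_{\rm cmp}=(1+o_{\mathbb P}(1))K/(ML)$. Finally, projection onto $v/\|v\|_2$ shows that $T_v$ has the law of $T_{\rm lex}$. ∎

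## C Proof of Theorem 1

Fix $a>0$ and put $\varepsilon=a/\rho$, so that $\varepsilon\le h$ for large $K$. Write $x\lhd_my$ if
$$
x\in B,\qquad t(x)\le\sqrt L,\qquad |x_m-y_m|\le\varepsilon,\qquad y_l>x_l+\varepsilon\ \ (l\ne m),
$$
and write $x\lhd y$ if this holds for some $m$. Let $X,Y$ be independent $\mathcal N(0,I_M)$ vectors, and put $d(y)=K\,\mathbb P(X\lhd y)$. Set
$$
\alpha=\min\{c,1\},\qquad \kappa=c\log(4/3)+\theta(c)-\theta(\alpha).
$$
Then $\kappa>0$. This is immediate for $c\le1$. On $[1,c_+]$, $\kappa$ is concave in $c$ and positive at both endpoints, since $c_+\log(4/3)>0.62$.

Call $(i,j,m)$ a *candidate* if $\mu_i\lhd_m\mu_j$ and $d(\mu_j)\le K^{-\kappa/2}$. Call it *pivotal* if, in addition, no third arm dominates $\mu_i$. An unordered pair of arms supports at most one candidate, and every pivotal triple is fragile. Steps 1–4 show that the rescaled pivotal gaps $\rho g$ converge to a unit-rate Poisson process on $[0,a]$.

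**Step 1: comparison with a product law.** Write $u=\psi(X)$ and $v=\psi(Y)$ coordinatewise. Let $U_l\sim\mathrm{Exp}(\beta)$ and $E_l\sim\mathrm{Exp}(1)$ be independent, and let $V=U+E$. For every $f\ge0$ that does not depend on coordinate $m$,
$$
K^2\,\mathbb E\big[\mathbf 1\{X\lhd_mY\}f(u,v)\big]\le K^{o(1)}\,\mathbb Ef(U,V),\tag{3}
$$
where the factor $K^{o(1)}$ does not depend on $f$.

To see this, condition on $X=x\in B$. The event that $|Y_m-x_m|\le\varepsilon$ and $Y_l>x_l$ for all $l\ne m$ has probability $O(\varepsilon\sqrt L)e^{-S(x)}$. Given this event, the differences $v_l-u_l$ for $l\ne m$ are independent $\mathrm{Exp}(1)$ variables. The density of $u$ is $e^{-S}$, and $K^2e^{-2S}=t^2\le Lt^\beta$ when $t\le\sqrt L$. Finally, $t^\beta$ is $K^\beta\beta^{-M}$ times the density of $U$, and $\varepsilon K^\beta\beta^{-M}=K^{o(1)}$ by Lemma 1. This proves (3).

Next we bound $d$. When $t\le\sqrt L$, we have $Ke^{-S}\le\sqrt L\,t^\alpha$, and $t^\alpha$ is $K^{\theta(\alpha)+o(1)}$ times the product $\mathrm{Exp}(\alpha)$ density. The relation $x\lhd_{m'}y$ confines $\psi(x_{m'})$ to an interval of length $O(\varepsilon\sqrt L)$. Hence
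$$
d(y)\le K^{\theta(\alpha)-\theta(c)+o(1)}\sum_{m'}\prod_{l\notin\{m,m'\}}\big(1-e^{-\alpha\psi(y_l)}\big).
$$
Since $\mathbb Ee^{-\alpha V_l}=\frac{\beta}{\beta+\alpha}\cdot\frac1{1+\alpha}\ge\frac14$, inequality (3) gives
$$
K^2\,\mathbb E[\mathbf 1\{X\lhd_mY\}d(Y)]\le K^{-\kappa+o(1)} .
$$
By Markov's inequality, the condition on $d$ removes $o(1)$ triples in expectation.

**Step 2: the intensity.** For every interval $I\subseteq[0,a]$, we claim that
$$
K^2\sum_m\mathbb E\big[\mathbf 1\{(1,2,m)\text{ is a candidate},\ \rho g\in I\}\,e^{-t(\mu_1)}\big]\longrightarrow|I|.\tag{4}
$$
By Step 1 we may omit the condition on $d$. The first two estimates in the proof of Lemma 2, with $x_l+\varepsilon$ in place of $x_l-h$, then show that the left side equals
$$
(1+o(1))\frac{|I|}{J(K)}\,\mathbb E\big[\psi'(X_1)e^{-S(X)}e^{-t(X)};\ X\in B,\ t(X)\le\sqrt L\big].
$$
The region $t>\sqrt L$ contributes at most $e^{-\sqrt L/2}J(K/2)\le4e^{-\sqrt L/2}J(K)$ to $J(K)$, by Lemma 1. Also,
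$$
\mathbb P(\psi^{-1}(U)\notin B)=O\big(M(K^{-2\beta}+K^{-2})\big).
$$
By (1), Cauchy–Schwarz and Lemma 1, the region $X\notin B$ contributes $o(J(K))$. This proves (4).

**Step 3: candidates do not share arms.** View the candidates as the edges of a simple graph on $[K]$. By (3), its expected number of edges is at most $K^{o(1)}$. Given that an arm has mean $z$, the expected number of candidates in which it is the first arm is at most $K\,\mathbb P(z\lhd Y)=O(\varepsilon ML)$. The expected number in which it is the second arm is at most $K^{-\kappa/2}$, by the condition on $d$. Both bounds are $K^{-\Omega(1)}$, uniformly in $z$.

Fix a forest without isolated vertices in which some component has at least two edges. Integrating out leaves one at a time shows that its expected number of copies is $o(1)$. A $k$-tuple of distinct candidates that is not arm-disjoint has a spanning forest of this kind, and each copy of the forest supports a bounded number of $k$-tuples. For fixed $k$, such tuples therefore have expected number $o(1)$. In particular, the pivotal triples are whp arm-disjoint.

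**Step 4: factorial moments.** Condition on $k$ arm-disjoint candidates with means $(x^r,y^r)$ and objectives $m_r$. Write $u^r=\psi(x^r)$ and $v^r=\psi(y^r)$. These candidates are all pivotal exactly when two conditions hold.

First, neither vector of pair $r$ may dominate $x^s$ for $s\ne r$. A violation implies that $v^r_l\ge u^s_l$ for all $l\notin\{m_r,m_s\}$.

Second, the other $K-2k$ arms must avoid the union of the orthants above $x^1,\dots,x^k$. If this union has Gaussian measure $q$, the probability is $(1-q)^{K-2k}=e^{-Kq}+O_k(1/K)$. Bonferroni's inequality gives
$$
0\le\sum_rt(x^r)-Kq\le\sqrt L\sum_{r<s}\exp\Big(-\sum_{l\notin\{m_r,m_s\}}(u_l^s-u_l^r)_+\Big).
$$

Let $U'$ be an independent copy of $U$, and put
$$
\omega=\mathbb Ee^{-(U'_1-U_1)_+}=\mathbb P(V_1\ge U_1')<1 .
$$
Under the product law of Step 1, each violation indicator and each exponential above has mean at most $\omega^{M-2}$. Apply (3) to each of the $k$ pairs. Replacing the conditional probability that all are pivotal by $\prod_re^{-t(x^r)}$ then changes the expected number of tuples by at most $K^{o(1)}(\omega^M+1/K)=o(1)$.

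By (4) and Step 3, the expected number of ordered $k$-tuples of distinct pivotal triples with $\rho g_r\in I_r$ converges to $\prod_r|I_r|$. The method of factorial moments gives the Poisson limit.

**Step 5: the characteristic times.** Let $W_a$ be the sum of $8/g^2$ over the pivotal triples, and let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Step 4 gives
$$
W_a/\rho^2\xrightarrow{\ d\ }\sum_{\Gamma_k\le a}8/\Gamma_k^2 .
$$

For a pivotal triple $(i,j,m)$, move $\mu_{im}$ and $\mu_{jm}$ just past their weighted mean. If $\mu_{im}>\mu_{jm}$, then $i$ was in $P$ and becomes dominated. Otherwise $i$ moves upward and loses its only dominator. Either way the answer changes, so (F1) forces $n_i+n_j\ge8/g^2$. Disjointness and Lemma 3 now give, whp,
$$
W_a\le T_{\rm P}\le T_{\rm P}^{\rm co}\le4KML^4+W .
$$

Since $\theta(c)>1/2$, we have $KML^4=o(\rho^2)$. By Lemma 2 and Step 4 with $k=1$, the expected number of fragile but nonpivotal triples with gap at most $a/\rho$ is $o(1)$. Larger gaps contribute at most $(8+o(1))\rho^2/a$ to $W$ in expectation. Hence, for each $\eta>0$,
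$$
\lim_{a\to\infty}\limsup_{K\to\infty}\mathbb P\big(T_{\rm P}^{\rm co}-W_a>\eta\rho^2\big)=0 .
$$
It follows that $(T^{\rm co}_{\rm P}-T_{\rm P})/\rho^2\to0$ in probability, and that $T_{\rm P}/\rho^2$ converges in law to $\sum_k8/\Gamma_k^2$. This positive random variable has Laplace transform
$$
\exp\Big(-\int_0^\infty(1-e^{-8s/x^2})\,dx\Big)=e^{-\sqrt{8\pi s}}=\mathbb Ee^{-4\pi s/Z^2}.
$$
Both limits in the theorem follow, and the estimate for $\rho$ is Lemma 1. ∎

## D Proof of Theorem 2

We repeatedly use that a property holding whp for a given arm holds for $(1-o_{\mathbb P}(1))K$ arms.

For the upper bounds, we divide the arms into *regular* arms and a set $\mathcal S$ of *special* arms, with $\mathbb E|\mathcal S|\le K^{1-\Omega(1)}$. A special arm receives the vector weight $n_i=\sum_mn^\circ_{im}\ge4/h^2$. If $c\notin[c_-,c_+]$, then $\theta(c)<1/2$. By Lemmas 1 and 2, the total special weight is then at most
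$$
4ML^4|\mathcal S|+W=o_{\mathbb P}(K/L).\tag{5}
$$

**Step 1: the transport problem for $c<1$.** For $\lambda\in[0,1)$, let
$$
H_\lambda(x)=\max_z\big\{\lambda\psi(z)-(z-x)^2/2\big\}.
$$
The objective is strongly concave, and its maximizer $z_\lambda(x)$ solves $z=x+\lambda\psi'(z)$. It satisfies $x\le z_\lambda(x)\le(x_++1)/(1-\lambda)$, and $z_\lambda(x)\ge x/(1-\lambda)$ for $x\ge0$. For standard normal $\xi$, the mean $\mathbb E\psi(z_\lambda(\xi))$ therefore increases continuously and strictly from $1$ to $\infty$. Fix the $\lambda\in(0,1)$ at which it equals $1/c$.

For all $x$ and $z$,
$$
(z-x)^2/2\ge\lambda\psi(z)-H_\lambda(x),\tag{6}
$$
with equality at $z=z_\lambda(x)$. Thus
$$
\gamma(c)=\tfrac c2\,\mathbb E(z_\lambda(\xi)-\xi)^2=\lambda-c\,\mathbb EH_\lambda(\xi).
$$
The first expression is positive, and the second is less than one because $H_\lambda\ge0$.

**Step 2: the lower bound for $c<1$.** Take $\lambda'\in(\lambda,1)$ and apply $z_{\lambda'}$ to each coordinate of $\mu_i$. By (F3), this whp turns a dominated arm into a Pareto arm. Half the squared length of the move is $(1+o_{\mathbb P}(1))\frac M2\mathbb E(z_{\lambda'}(\xi)-\xi)^2$, and a sufficient allocation gives arm $i$ at least its reciprocal. Sum over the arms and let $\lambda'\downarrow\lambda$.

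**Step 3: the upper bound for $c<c_-$.** Fix $0<\eta<\gamma(c)/2$. Call $i$ regular if
$$
\sum_mH_\lambda(\mu_{im})\le(c\,\mathbb EH_\lambda(\xi)+\eta)L .
$$
Since $0\le H_\lambda(x)=O(1+x^2)$, Chernoff's bound shows that a given arm is special with probability $K^{-\Omega(1)}$. Give each regular arm weight $1/((\gamma(c)-2\eta)L)$.

We use the $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a class of VC dimension $M$, a sample of size $O(p^{-1}(M\log(1/p)+\log(1/q)))$ meets every set of measure at least $p$, with probability at least $1-q$. Upper orthants have VC dimension $M$. Hence, whp, every upper orthant of measure at least $K^{-1+\eta/2}$ contains an arm, and therefore a Pareto arm.

Let $C_n(\nu)<1$ and let $i$ be regular. Then $\|\nu_i-\mu_i\|_2^2/2<(\gamma(c)-2\eta)L$. Summing (6) over the coordinates gives $\lambda S(\nu_i)\le(\lambda-\eta)L$, and so $S(\nu_i)\le(1-\eta)L$. The bounds on $\psi$ and $\psi'$ imply that, for large $K$,
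$$
S(\nu_i+h\mathbf 1)\le S(\nu_i)+h\big(2M+\sqrt{2MS(\nu_i)}\big)\le(1-\eta/2)L .
$$
Thus some $j\in P$ has $\mu_j\ge\nu_i+h\mathbf 1$.

Taking $\nu=\mu$ shows that regular arms are dominated, so $P\subseteq\mathcal S$. For general $\nu$, we then have $n_j\ge4/h^2$ and $\|\nu_j-\mu_j\|_2<h$, so $\nu_j$ dominates $\nu_i$. Lemma 3 supplies the remaining conditions of (F2), and the allocation is sufficient. Use (5) and let $\eta\downarrow0$.

**Step 4: the transport problems for $c>1$.** Relative entropy has weakly compact sublevel sets, and $Q\mapsto\mathbb E_Q(\xi-\zeta)_+^2$ is weakly lower semicontinuous. The minima defining $s_1$, $s_2$ and $c_*$ are therefore attained. The product law gives $s_1\le s_2\le1$.

If $s_1=0$, then a minimizer has $\zeta\ge\xi$ almost surely. Conditioning on $\xi$ gives $\mathrm{KL}(Q)\ge\mathbb E\psi(\xi)=1>1/c$, a contradiction. So $s_1>0$.

Each $s_k$ is nondecreasing in $c$, which makes $\gamma$ strictly increasing. As $c\to\infty$, minimizers converge weakly to the product law. Hence $s_k\to1$ and $\gamma(c)\sim c/4$.

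**Step 5: the lower bound for $c>1$.** Fix $k\in\{1,2\}$ and $s>s_k$. Mixing a minimizer with the product law gives a law $Q$ with the required marginals, with $\mathbb E_Q(\xi-\zeta)_+^2<s$, and with $c\,\mathrm{KL}(Q)<1-\eta$ for some $\eta>0$. Let $f(x,y)$ be the density of $Q^{\otimes M}$ with respect to the standard Gaussian measure on $\mathbb R^{2M}$. Define
$$
\bar f(x,y)=f(x,y)\,\mathbf 1\big\{f(x,y)\le K^{1-\eta},\ \|(x-y)_+\|_2^2\le sM\big\},\qquad
a_{ij}=\frac{\bar f(\mu_i,\mu_j)}{K-1}\quad(i\ne j).
$$
The law of large numbers under $Q$ gives $\mathbb E\bar f(\mu_1,\mu_2)\to1$.

Let $R_i=\sum_{j\ne i}a_{ij}$. Given $\mu_i$, its mean is at most one because the first marginal of $Q$ is normal, and its variance is at most $K^{1-\eta}/(K-1)$. Since $\mathbb ER_i\to1$, we obtain $\mathbb E|R_i-1|\to0$. When $k=2$, the same holds for $R_j'=\sum_{i\ne j}a_{ij}$.

For $k=1$, a given arm $i$ whp lies in $P$ and has $R_i>0$. Then $D_{ij}\le sM$ for some $j$, and (F1) gives $n_i\ge2/(sM)$. Thus $T_{\rm P}\ge(2-o_{\mathbb P}(1))K/(sM)$.

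For $k=2$, let $n$ be sufficient and put $\ell=8/(sM)$. Set $\tilde n_i=\min\{n_i,\ell\}$ for $i\in P$, and $\tilde n_i=\ell$ otherwise. By (F1), $\tilde n_i+\tilde n_j\ge\ell$ whenever $a_{ij}>0$. Therefore
$$
\ell\sum_iR_i\le\sum_i\tilde n_i(R_i+R'_i)\le2\sum_in_i+2\ell(K-|P|)+\ell\sum_i\big(|R_i-1|+|R'_i-1|\big).
$$
The last two terms are $o_{\mathbb P}(\ell K)$, so $T_{\rm P}\ge(4-o_{\mathbb P}(1))K/(sM)$. Letting $s\downarrow s_k$ in both cases proves the lower bound.

**Step 6: the upper bound for $c>c_+$.** Sanov's theorem states that the empirical law of $M$ independent $\mathcal N(0,I_2)$ vectors lies in a weakly closed set $\mathcal F$ with probability at most $\exp(-M\inf_{\mathcal F}\mathrm{KL}+o(M))$ (Dembo and Zeitouni, 1998, Theorem 6.2.10).

Fix $0<\sigma_k<s_k$ for $k=1,2$. Let $\mathcal F_k(r)$ be the closed set of laws with $\mathbb E(\xi-\zeta)_+^2\le\sigma_k$ whose first $k$ marginals are within Prokhorov distance $r$ of $\mathcal N(0,1)$. For small $r$, we have $\inf_{\mathcal F_k(r)}\mathrm{KL}>1/c$. Otherwise compactness would produce a law in $\mathcal F_k(0)$ with $\mathrm{KL}\le1/c$, contradicting $\sigma_k<s_k$. Fix such an $r$.

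Call an arm *ordinary* if the empirical law of its coordinates is within distance $r$ of $\mathcal N(0,1)$. Call $i$ regular if it is ordinary and
$$
\min\{D_{ij},D_{ji}\}>\sigma_1M\ \text{ for all }j\ne i,\qquad
\min\{D_{ij},D_{ji}\}>\sigma_2M\ \text{ for all ordinary }j\ne i .
$$
Sanov's theorem and a union bound over $j$ show that a given arm is special with probability $K^{-\Omega(1)}$. Here $D_{ji}$ is handled by the symmetry $\mu\mapsto-\mu$.

Give each regular arm weight $\bar n=(1+\eta)\max\{2/(\sigma_1M),\,4/(\sigma_2M)\}$, where $\eta>0$. By (F1), making two regular arms comparable costs at least $\bar n\sigma_2M/4\ge1$. Making a regular arm comparable with a special arm costs at least
$$
\frac{\sigma_1M}{2(1/\bar n+h^2/4)}\ge1
$$
for large $K$. In $\mu$, regular arms are comparable with no other arm, so all dominated arms and their dominators are special. Lemma 3 and (F2) show that the allocation is sufficient. Use (5), and let $\sigma_k\uparrow s_k$ and $\eta\downarrow0$.

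**Step 7: coordinate feedback.** For $c\ne1$, choose a constant $A\ne0$ such that $c\,\mathbb E\psi(\xi+A)-1$ and $c-1$ have opposite signs. By (F3), replacing $\mu_i$ by $\mu_i+A\mathbf 1$ whp changes whether $i\in P$. Every sufficient allocation then has $\sum_mn_{im}\ge2/A^2$. Hence $T^{\rm co}_{\rm P}\ge(2-o_{\mathbb P}(1))K/A^2$, and we may take $b(c)=\gamma(c)/(cA^2)$. ∎

## E Proof of Theorem 3

**Step 1: bounds on $c_*$.** The Gaussian coupling with correlation $0.48$ has $I(\xi;\zeta)=-\frac12\log0.7696<0.131$ and $\frac14\mathbb E(\xi-\zeta)_+^2=0.13$. Hence $c_*>7.6$.

For the upper bound, we use the Gibbs inequality $\mathrm{KL}(Q)\ge\mathbb E_QG-\log\mathbb E_0e^G$, where $\mathbb E_0$ refers to $\mathcal N(0,I_2)$. Put $z=(\xi-\zeta)/\sqrt2$, $z'=(\xi+\zeta)/\sqrt2$ and $\Lambda(x)=e^{x^2/2}\Phi(x)$. Take
$$
G=0.7z+0.15(z^2+z'^2-2)-1.25z_+^2 .
$$
Gaussian integration gives
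$$
\mathbb E_0e^G=\frac{e^{-0.3}}{\sqrt{0.7}}\left[\frac{\Lambda(-\sqrt{0.7})}{\sqrt{0.7}}+\frac{\Lambda(0.7/\sqrt{3.2})}{\sqrt{3.2}}\right]<0.886\,(0.3417+0.3937)<0.652 .
$$
When both marginals of $Q$ are normal, the first two terms of $G$ have mean zero and $\mathrm{KL}(Q)=I(\xi;\zeta)$. Thus
$$
I(\xi;\zeta)+2.5\cdot\tfrac14\mathbb E(\xi-\zeta)_+^2>0.427,
$$
which gives $c_*\le3.5/0.427<8.2$.

**Step 2: the crossing of $\gamma$.** Now take $G=(z+z')/4-1.5z_+^2$. Then
$$
\mathbb E_0e^G=e^{1/32}\big[\Lambda(-1/4)+\tfrac12\Lambda(1/8)\big]<0.714 .
$$
Since $z+z'=\sqrt2\,\xi$, applying the Gibbs inequality to a minimizer for $s_1$ gives $1/c+0.75s_1(c)>0.336$. Hence $cs_1(c)/2>1$ for every $c\ge7.6$.

By the definition of $c_*$, for $c>1$ we have $cs_2(c)/4\le1$ if and only if $c\le c_*$. The function $cs_2(c)$ is strictly increasing. Therefore $\gamma(c)<1$ for $1<c<c_*$, and $\gamma(c)>1$ for $c>c_*$.

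**Step 3: arbitrary sequences.** By passing to subsequences, assume $M/L\to c\in[0,\infty]$. For $0<c<\infty$, the claims follow from Proposition 1, Theorem 2 and Step 2, with Theorem 1 covering $c=1$.

If $c=0$, then $S(\mu_i)=o_{\mathbb P}(L)$, so a given arm is whp dominated. Raising its first coordinate above the column maximum makes it Pareto optimal, and this move has length $(1+o_{\mathbb P}(1))\sqrt{2L}$. Hence $T_{\rm P}\ge(1-o_{\mathbb P}(1))K/L$. On the other hand, $T_{\rm best}\le T_{\rm lex}=(1+o_{\mathbb P}(1))K/L$, since $T_{\rm lex}$ depends only on the first column.

If $c=\infty$, then Chernoff's bound gives $D_{ij}\ge M/2$ for all $i\ne j$ whp. By (F1), the allocation $n_i=8/M$ is then sufficient. Whp all entries have absolute value at most $2\sqrt{\log(KM)}$, so (2) gives
$$
T_{\rm lex}\ge T_{\rm best}\ge\frac{K-1}{8\log(KM)} .
$$
Both ratios therefore tend to infinity. ∎
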